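# Bounded Value Error for On-Policy Temporal-Difference Flow in ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the expected dynamics of on-policy temporal-difference (TD) learning on finite Markov chains. With nonlinear function approximation, these dynamics can drive the value estimates to infinity. It is shown that this never happens for *semialgebraic* models, which include ReLU networks of any depth and width, with or without biases. Along every trajectory the value error is at most a constant times its initial size, and the constant depends only on the architecture, the number of states, and the discount factor. Consequently, the bounds of Brandfonbrener and Bruna on the limit inferior also hold, up to a constant factor, for the limit superior. This answers their question for such models, and an example shows that the factor cannot be removed. The proof rests on an approximate Euler identity that holds around every point of weight space.

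## 1 Introduction

Temporal-difference learning (Sutton, 1988) is the standard method for estimating the value of a policy. Its update is generally not a gradient, so stability is not automatic. Tsitsiklis and Van Roy (1997) proved that on-policy TD converges for linear models. They also built a spiral-shaped nonlinear model whose value estimates diverge on a three-state chain. It is natural to ask whether a neural network can behave like this spiral.

Existing guarantees avoid the difficulty in several ways. On reversible chains, TD is a gradient method (Ollivier, 2018). For wide networks that stay near their initialization, it is nearly linear (Cai et al., 2019; Cayci et al., 2021; Agazzi and Lu, 2022). Mean-field analyses use a large output scale (Zhang et al., 2020), assume that the trajectory converges (Agazzi and Lu, 2022), or add noise whose effect dominates that of bootstrapping (Settai et al., 2026).

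Brandfonbrener and Bruna (2020) obtained a guarantee free of these restrictions. For homogeneous models, including bias-free ReLU networks, they bounded the *limit inferior* of the norm of the value estimate. This shows that the estimate keeps returning to a bounded set, but allows ever larger excursions in between. They left the extension to the limit superior, and the existence of the limit, as open problems.

## 2 Our Contributions

We rule out unbounded excursions for every locally Lipschitz network that is a semialgebraic function of its input and weights. Examples include:

- fully connected, convolutional, and residual networks with ReLU or Leaky-ReLU activations;
- networks with other continuous piecewise polynomial activations, such as the squared ReLU;
- any of these combined with biases, max-pooling, or layer normalization with a positive stabilizing constant.

Our main result (Theorem 5.1) states that, along the TD flow,
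$$\|V(w(t))-V^*\|_\mu\le C\,\|V(w(0))-V^*\|_\mu\qquad\text{for all }t\ge0 .$$
Here $V(w)$ is the value estimate, $V^*$ is the true value function, and $\mu$ is the stationary distribution. The constant does not depend on the transition probabilities, rewards, state features, or initialization. We do not assume that the network can represent $V^*$.

Corollary 5.4 deduces the limit superior bounds. Proposition 5.5 shows that they fail without a constant factor, and that the limit need not exist.

The approach comes from Kumar and Haupt (2024), who study supervised learning near small initializations and saddles. They rescale the small weights and identify the resulting motion as the flow of a *neural correlation function* (NCF), the inner product of the network output with a fixed vector. Euler's identity then controls the radius, while definability, as in Ji and Telgarsky (2020), gives the direction finite length. TD is also the flow of an NCF, with a vector that changes in time. We rescale it around arbitrary centers and show that a form of Euler's identity holds, with an error controlled by a quantity of finite variation.

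The closest result is that of Brandfonbrener and Bruna (2020), who use Euler's identity at the origin. They bound the limit superior under an additional bi-Hölder condition, which fails for networks with a hidden layer because nonzero weights can produce zero output. Theorem 5.1 needs neither this condition nor homogeneity.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for a closed ball. The distance to the empty set is $\infty$. An *arc* is an absolutely continuous curve on a compact interval, and $\Delta g$ is the final value minus the initial value of $g$ along it. The Clarke subdifferential of a locally Lipschitz function $g$ is $\partial g$. We use $\lesssim$ and $\asymp$ for inequality and equivalence up to constant factors.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. A property holds *generically* if it holds on a dense open semialgebraic subset. On the real line, this means at all but finitely many points. Appendix A lists the standard facts that we use.

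## 4 Problem Setup

Consider a chain on $n$ states with transition matrix $P$, stationary distribution $\mu$, expected rewards $r\in\mathbb R^n$, and discount $\gamma\in[0,1)$. Its value function is $V^*=(I-\gamma P)^{-1}r$. Put $\langle a,b\rangle_\mu=\sum_i\mu_ia_ib_i$. State $i$ has features $\phi_i$ and estimated value $V_i(w)=\mathcal H(\phi_i;w)$, where $w\in\mathbb R^p$.

**Assumption 1.** $\mathcal H(\phi;w)$ is semialgebraic in $(\phi,w)$ and locally Lipschitz in $w$.

The expected continuous-time dynamics of TD(0), which we call the *TD flow*, are
$$\dot w\in\sum_{i=1}^n\mu_i\big(r+\gamma PV(w)-V(w)\big)_i\,\partial V_i(w)\qquad\text{for a.e. }t. \tag{1}$$

Let $e=V-V^*$, $F_i=\sqrt{\mu_i}\,e_i$, and $u_i=\sqrt{\mu_i}\,((I-\gamma P)e)_i$. Stationarity gives $\|Pe\|_\mu\le\|e\|_\mu$. Hence $\langle u,F\rangle\ge(1-\gamma)|F|^2$ and $|u|\le(1+\gamma)|F|$. With $c_0=(1-\gamma)/(1+\gamma)$, every solution of (1) therefore satisfies
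$$\dot w\in-\sum_iu_i(t)\,\partial F_i(w),\qquad \langle u(t),F(w)\rangle\ge c_0\,|u(t)|\,|F(w)|. \tag{2}$$
This is the flow of the NCF $w\mapsto\langle -u(t),F(w)\rangle$. We work with (2) directly.

**Definition 4.1.** Fix $c_0>0$ and a semialgebraic family of locally Lipschitz maps $F=F_\omega:\mathbb R^p\to\mathbb R^n$. An arc is *descending* if it satisfies (2) almost everywhere for an integrable $u$. Its *action* is
$$S=\int\langle u,F(w)\rangle\,dt\ge0 .$$
For fixed $L>1$ and $\lambda>0$, a *$\lambda$-arc* is a descending arc along which $\lambda/L\le|F|\le L\lambda$.

The norm $|F|$ can increase along a descending arc.

For TD, the parameter $\omega$ collects the features, $\mu$, and $V^*$. We suppress it. All objects constructed below depend semialgebraically on $\omega$, and all constants are independent of it. Derivatives, dimensions, and genericity refer to a fixed $\omega$.

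## 5 Main Results

### 5.1 Stability of the Value Error

**Theorem 5.1.** *Under Assumption 1, there is $C=C(\mathcal H,n,\gamma)$ with the following property. For every chain on $n$ states, all rewards and features, every solution of (1), and all $t_1\le t_2$,*
$$\|V(w(t_2))-V^*\|_\mu\le C\,\|V(w(t_1))-V^*\|_\mu$$
*and*
$$|w(t_2)-w(t_1)|\le C\sqrt{t_2-t_1}\;\|V(w(t_1))-V^*\|_\mu .$$
*In particular, every solution extends to all positive times.*

Gradient flow on the squared value error satisfies both inequalities with $C=1$. The theorem says that they survive bootstrapping at the cost of a constant. It covers all solutions of the differential inclusion, so no uniqueness assumption is needed.

#### 5.1.1 Proof Sketch of Theorem 5.1

The full proof is in Appendix C and uses two lemmas. Suppose first that $F$ is homogeneous of degree $h$ about a point $x$. Euler's identity and (2) then give
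$$hS+\tfrac12\Delta|w-x|^2=0. \tag{3}$$

To extend this, describe a rescaling by a triple $b=(\lambda,x,\rho)$, consisting of an output level $\lambda>0$, a center $x$, and a radius $\rho>0$. For a tangent vector $\tau=(\dot\lambda,\dot x,\dot\rho)$ at $b$, define
$$q_\tau(w)=\langle\dot x,w-x\rangle+\frac{\dot\rho}{2\rho}|w-x|^2,\qquad J_\tau=\frac{\dot\lambda}{\lambda}S+\Delta q_\tau .$$
Dots on rescaling variables denote tangent components and are unrelated to training time. Equation (3) says that $J_\tau=0$ for $\tau=(h\lambda,0,\rho)$.

**Lemma 5.2.** *For every $L>1$ there is a bounded semialgebraic vector-valued map $G$ such that, for generic $b$, every $\lambda$-arc in $B(x,\rho)$ satisfies*
$$|J_\tau|\le|dG_b(\tau)|\,(S+\rho^2)\qquad\text{for all }\tau. \tag{4}$$

The map $G$ has bounded variation along semialgebraic curves. So, along any such curve of generic rescalings, Euler's identity is nearly exact at most scales. The arc itself may be arbitrarily long and need not be semialgebraic.

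**Lemma 5.3.** *There is $C$ such that every descending arc from $w_1$ to $w_2$ satisfies $|F(w_2)|\le C|F(w_1)|$.*

Both lemmas are proved by shrinking an exceptional set $Z$. We assume the claim in balls that are small relative to their distance from $Z$. We then remove one smooth piece of $Z$, replacing it by a set of lower dimension.

For Lemma 5.3, let $\delta$ be the distance to the piece being removed. We show that $|F|$ can climb only through levels comparable to one of finitely many monomials $h\delta^q$. At most such levels, Lemma 5.2 gives
$$S+\frac1{2q}\Delta|w-z|^2\approx0,$$
where $z$ is a nearest point of the piece. Since $S\ge0$, the distance cannot move far in the direction that increases the monomial. This limits the climb.

#### 5.1.2 A Corollary for Homogeneous and Residual Networks

**Corollary 5.4.** *Under Assumption 1, every solution of (1) satisfies*
$$\limsup_{t\to\infty}\|V-V^*\|_\mu\le C\liminf_{t\to\infty}\|V-V^*\|_\mu .$$
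*Moreover, the following bounds hold from every initialization.*

*(a) If $V$ is positively homogeneous of positive degree, then, with $B_0=\|r\|_\mu/(1-\gamma)$,*
$$\limsup_{t\to\infty}\|V\|_\mu\le(1+2C)B_0 .$$

*(b) If $V(w_1,w_2)=\Phi w_1+g(w_2)$, where $g$ is positively homogeneous of positive degree, then*
$$\limsup_{t\to\infty}\|V-V^*\|_\mu\le C\,\frac{1+\gamma}{1-\gamma}\,\min_v\|V^*-\Phi v\|_\mu .$$

Up to constant factors, these are the limit superior versions of Theorems 1 and 2 of Brandfonbrener and Bruna (2020). In (b), the estimates converge to $V^*$ whenever the linear part can represent it.

### 5.2 Necessity of the Constant Factor

Brandfonbrener and Bruna bound the limit inferior in case (a) by $B_0$. No model-independent multiple of $B_0$ bounds the limit superior.

**Proposition 5.5.** *Fix $\gamma\in(0,1)$. There is a three-state irreducible aperiodic chain with unit rewards such that, for every $M$, some two-homogeneous semialgebraic $C^1$ model satisfies*
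$$\limsup_{t\to\infty}\|V(w(t))\|_\mu\ge MB_0$$
*along every solution with $w(0)\ne0$.*

For $M>1$ the limit does not exist. The example, given in Appendix D, closes a finite piece of the spiral of Tsitsiklis and Van Roy into a loop. Their full spiral is not semialgebraic, and shows that this assumption cannot simply be dropped from Theorem 5.1.

## 6 Conclusions and Future Directions

On a finite chain, the on-policy TD flow of a ReLU network amplifies its value error by at most a constant factor, at any depth and from any initialization.

Our proof does not give a useful numerical value for the constant, and its dependence on the network size and number of states remains to be determined. The result concerns the expected flow, so sampled updates need further analysis. We also use the polynomial growth of semialgebraic functions. Whether the theorem extends to sigmoid or softmax networks is left open.

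# Appendices

## A Key Properties of Semialgebraic Maps

The following facts are standard (van den Dries, 1998) and hold with parameters.

- **Choice.** First-order definitions preserve semialgebraicity. A point can be selected semialgebraically from each nonempty member of a semialgebraic family.
- **Genericity.** Semialgebraic maps are generically $C^2$. For nonempty $A$, the set $\overline A\setminus A$ has smaller dimension than $A$. If a property holds for generic $(b,y)$, then for generic $b$ it holds for generic $y$.
- **Finiteness.** A semialgebraic family of subsets of $\mathbb R$ has a uniformly bounded number of components. A bounded semialgebraic family of univariate maps has uniformly bounded variation.
- **Growth.** A univariate semialgebraic function grows at most polynomially at infinity.

We call $d\lambda/\lambda$ the logarithmic measure. Choosing one point in each component gives the following consequence.

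**Lemma A.1.** *Let $E_b\subset(0,\infty)$ be a semialgebraic family of uniformly bounded logarithmic measure. There are finitely many positive semialgebraic functions $g_j$ such that each $\lambda\in E_b$ satisfies $\lambda\asymp g_j(b)$ for some $j$.*

We also use two published results.

**Lemma A.2** (van den Dries and Speissegger, 2002). *Let $f(b,\rho)>0$ be semialgebraic, with $\rho$ scalar. Its domain is covered by finitely many semialgebraic sets on each of which*
$$f(b,\rho)\asymp a(b)\,|\rho-c(b)|^q$$
*for some semialgebraic functions $a,c$ and rational $q$.*

**Lemma A.3** (Bolte et al., 2007). *There is a finite partition of $\mathbb R^p$ into semialgebraic $C^2$ manifolds, called strata, on which $F$ is $C^2$ and the following holds. If $v$ is tangent to the stratum at $w$ and $g\in\partial F_i(w)$, then $\langle g,v\rangle=dF_i(v)$.*

The partition can be chosen semialgebraically in $\omega$. Indeed, on a semialgebraic manifold on which $F$ is $C^2$, the formula fails on a semialgebraic subset, which has lower dimension by the lemma. One removes that subset and repeats.

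For descending arcs we obtain, at almost every time,
$$\langle\dot w,v\rangle=-\langle u,dF(v)\rangle\qquad\text{for all $v$ tangent to the stratum at $w$.} \tag{5}$$

## B Additional Notation and Some Preliminary Lemmata

For $Z\subset(0,\infty)\times\mathbb R^p$, write $Z_\lambda$ for its fiber over $\lambda$. A *$k$-sheet* is a semialgebraic family which, after permuting coordinates, has the form
$$\Sigma_\lambda=\{z(\lambda,\zeta):\zeta\in U_\lambda\},\qquad z(\lambda,\zeta)=(\zeta,\psi(\lambda,\zeta)).$$
Here $U\subset(0,\infty)\times\mathbb R^k$ is open, $\psi$ is $C^2$, $\partial_\zeta\psi$ is bounded, and all the $\Sigma_\lambda$ lie in one stratum.

Apart from finitely many $\lambda$, a semialgebraic family of dimension at most $k$ is a finite union of $k$-sheets and a family of dimension less than $k$. To see this, decompose it compatibly with the strata and according to the largest Plücker coordinate of the tangent plane. Then separate the branches over the corresponding coordinate plane. The same definitions and statements apply with $\lambda$ absent.

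Estimates like the next one, and induction over dimensions, are familiar from Lipschitz stratification theory (Mostowski, 1985; Parusiński, 1994).

**Lemma B.1.** *Given a $k$-sheet and finitely many positive semialgebraic functions $h$ on $U$, there are $c>0$ and a semialgebraic family $Y_\lambda\subset\overline{\Sigma_\lambda}$ of dimension less than $k$ with the following property. If*
$$0<D\le c\operatorname{dist}(z(\lambda,\zeta),Y_\lambda),$$
*then $B(\zeta,D)\subset U_\lambda$, and $|\partial_\zeta\log h|\lesssim1/D$ on that ball.*

*Proof.* In any semialgebraic family of positive univariate $C^1$ functions,
$$|f'/f|\ge R\text{ throughout an interval of length }\ell\quad\Longrightarrow\quad R\ell\lesssim1. \tag{6}$$
Otherwise, for each $T$ we could semialgebraically choose an example with $R\ell\ge T$. The larger ratio of its values at the two trisection points would be a semialgebraic function of $T$ that is at least $e^{T/3}$, which is impossible.

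For $k=0$, take $Y=\emptyset$. For $k\ge1$, choose a closed set $Y^0_\lambda\subset\overline{U_\lambda}$ of dimension less than $k$ that contains the boundary of $U_\lambda$. Choose it so that, on $U_\lambda\setminus Y^0_\lambda$, each $h$ is $C^2$ and all $\partial_i\log h$ and $\partial_i^2\log h$ have locally constant signs.

Then $|\partial_i\log h|$ is monotone on segments in direction $i$ that avoid $Y^0_\lambda$. Applying (6) on the side where it does not decrease gives
$$|\partial_\zeta\log h|\lesssim1/\operatorname{dist}(\zeta,Y^0_\lambda).$$

Set $Y_\lambda=\overline{\Sigma_\lambda}\setminus z(\lambda,U_\lambda\setminus Y_\lambda^0)$. Lifting a shortest segment from $\zeta$ to $Y^0_\lambda$ to the sheet shows that $\operatorname{dist}(z,Y_\lambda)\lesssim\operatorname{dist}(\zeta,Y^0_\lambda)$. The lemma follows. ∎

The next lemma eliminates a variable by selecting its worst values, in the spirit of Kurdyka (1998). For a map $H$ with positive components, put $\|\tau\|_H=|d\log H(\tau)|$, with logarithms taken componentwise.

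**Lemma B.2.** *Let $H(b,y)$ be positive, semialgebraic, and $C^1$ on an open set $\Omega$. There are finitely many semialgebraic selections $y_j(b)\in\Omega_b$ such that $H'(b)=(H(b,y_j(b)))_j$ has the following property. For generic $b$ in the projection of $\Omega$, every $y\in\Omega_b$, and every $\dot b$, there is $\dot y$ with*
$$\|(\dot b,\dot y)\|_H\le\sqrt2\,\|\dot b\|_{H'} .$$

*Proof.* Define the positive semidefinite quadratic form
$$Q_{b,y}(\dot b)=\min_{\dot y}\|(\dot b,\dot y)\|_H^2 .$$
It depends semialgebraically on $(b,y)$. Wherever a selection $y(b)$ is differentiable,
$$Q_{b,y(b)}(\dot b)\le\|\dot b\|^2_{H(\cdot,y(\cdot))}. \tag{7}$$

We claim that $\{Q_{b,y}:y\in\Omega_b\}$ is bounded for generic $b$. Otherwise there are a box of values of $b$, a coordinate vector $e_i$, and a semialgebraic selection $y(b,T)$ with $Q_{b,y(b,T)}(e_i)\ge T^2$ on the box. By (7), a generic segment across the box in direction $e_i$ splits into boundedly many intervals, on each of which some component has logarithmic derivative $\gtrsim T$ in absolute value. One interval has length bounded below. This contradicts (6) for large $T$.

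For such generic $b$, choose from these forms a basis of their span whose absolute determinant is at least half the supremum. This is an approximate barycentric spanner (Awerbuch and Kleinberg, 2008). It can be chosen semialgebraically and padded to a fixed size. By Cramer's rule, each $Q_{b,y}$ is a combination of the chosen forms with coefficients in $[-2,2]$. Hence $Q_{b,y}\le2\sum_jQ_{b,y_j(b)}$, and (7) finishes the proof. ∎

Both lemmas apply to a bounded map $G$ after adding a large constant to its components. Lemma B.1 then gives $|\partial_\zeta G|\lesssim1/D$. Lemma B.2 gives a **bounded** semialgebraic map $G'$ with
$$|dG(\dot b,\dot y)|\le|dG'(\dot b)| .$$

## C Proofs Omitted from Section 5.1

### C.1 Proof of Lemma 5.2

For a semialgebraic family $Z$, let $\mathcal Q(Z)$ be the following statement. There are $\theta\in(0,1/2]$ and a bounded semialgebraic $G$ such that (4) holds for all $\lambda$-arcs in $B(x,\rho)$ whenever $b$ is generic and
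$$\rho\le\theta\operatorname{dist}(x,Z_\lambda).$$

We first note that moving costs action.

**Lemma C.1.** *Assume $\mathcal Q(Z)$. For generic $\lambda$, every $\lambda$-arc that starts at $x$ and reaches distance $d\le\theta\operatorname{dist}(x,Z_\lambda)$ from $x$ has $S\gtrsim d^2$.*

*Proof.* Fix a large constant $K$ and a generic $x'$ with $|x'-x|\le d/(4K)$. By bounded variation, some generic $\rho\in[d/K,d/2]$ has $|\rho\,\partial_\rho G(\lambda,x',\rho)|\le1/8$. Apply (4) with $\tau=(0,0,\rho)$ up to the first time the arc reaches the boundary of $B(x',\rho)$. This gives $\rho^2/4\le(S+\rho^2)/8$, so $S\ge d^2/K^2$. ∎

Let $M_\lambda=\{w:\lambda/L\le|F(w)|\le L\lambda\}$. The statement $\mathcal Q(M)$ holds because the balls in question contain no $\lambda$-arcs. We prove the following reduction.

> If $Z=Z'\cup\Sigma\subset M$, where $\Sigma$ is a $k$-sheet, then $\mathcal Q(Z)$ implies $\mathcal Q(Z'\cup Y)$ for some family $Y_\lambda\subset\overline{\Sigma_\lambda}$ of dimension less than $k$.

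Each $M_\lambda$ is closed, so $Y\subset M$. Finitely many reductions therefore yield $\mathcal Q(\emptyset)$, which is Lemma 5.2.

Take $\theta$ and $G$ from $\mathcal Q(Z)$, and write $\delta(w)=\operatorname{dist}(w,Z_\lambda)$. Call a $\lambda$-arc from $w_1$ to $w_2$ *short* if $\delta:=\delta(w_1)>0$ and it stays in $B(w_1,\theta\delta/8)$.

**Step 1: Moving the center to the sheet.** Consider a short arc, a point $z=z(\lambda,\zeta)$ with $|w_1-z|<2\delta$, and $\rho\in[\delta/2,2\delta]$. Choose $y$ with $|y|<5$ so that $x=z+\rho y$ is sufficiently close to $w_1$. The ball $B(x,\theta\rho/3)$ then contains the arc and meets the distance condition in $\mathcal Q(Z)$.

The map $(\lambda,\zeta,\rho,y)\mapsto(\lambda,x,\theta\rho/3)$ is a submersion, so (4) applies for generic $(\lambda,\zeta,\rho,y)$. Since $\dot x=\dot z+\dot\rho y+\rho\dot y$,
$$\langle\dot x,\Delta w\rangle+\frac{\dot\rho}{2\rho}\Delta|w-x|^2
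=\langle\dot z,\Delta w\rangle+\frac{\dot\rho}{2\rho}\Delta|w-z|^2+\rho\langle\dot y,\Delta w\rangle .$$
The last term is $O(|\dot y|\rho^2)$.

Apply Lemma B.2 to the bounded map $(G(\lambda,z+\rho y,\theta\rho/3),y)$ to eliminate $y$. We obtain a bounded semialgebraic $G_1$ such that, for generic $(\lambda,\zeta,\rho)$ and every such short arc,
$$\Big|\frac{\dot\lambda}{\lambda}S+\langle\dot z,\Delta w\rangle+\frac{\dot\rho}{2\rho}\Delta|w-z|^2\Big|
\le|dG_1(\dot\lambda,\dot\zeta,\dot\rho)|\,(S+\rho^2), \tag{8}$$
where $\dot z=dz(\dot\lambda,\dot\zeta)$.

**Step 2: Motion along the sheet is slow.** Apply Lemma B.2 to the positive map $(G_1+\text{constant},\rho)$ to eliminate $\rho$, obtaining $H'(\lambda,\zeta)$. Apply Lemma B.1 to $H'$ and to the bounded maps $\partial_\zeta\psi$ and $F(z)/\lambda$. This defines $Y$.

For generic $(\lambda,\zeta,\rho)$ and each unit vector $\dot\zeta$, there is now $\dot\rho$ with
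$$|dG_1(0,\dot\zeta,\dot\rho)|+|\dot\rho/\rho|\lesssim1/\operatorname{dist}(z,Y_\lambda).$$
Let $T_z$ be the orthogonal projection onto the tangent space of $\Sigma_\lambda$ at $z$. From (8),
$$|T_z\Delta w|\lesssim\frac{S+\delta^2}{\operatorname{dist}(z,Y_\lambda)}. \tag{9}$$
For generic $\lambda$, continuity extends this to all $z\in\Sigma_\lambda\setminus Y_\lambda$ with $|w_1-z|<2\delta$.

**Step 3: Geometry of the new balls.** Let $\theta'\ll\theta$. Balls already covered by $\mathcal Q(Z)$ need no further work. It remains to treat $b_0=(\lambda,x_0,\rho_0)$ with
$$\rho_0\le\theta'\operatorname{dist}(x_0,Z'_\lambda\cup Y_\lambda),\qquad
\operatorname{dist}(x_0,\Sigma_\lambda)<\rho_0/\theta. \tag{10}$$
Since only generic $b_0$ matter, we work in the interior of this set.

Let $\zeta_0$ consist of the first $k$ coordinates of $x_0$. For small $\theta'$, Lemma B.1 applies on the disc $|\zeta-\zeta_0|<5\rho_0/\theta$, with $D\gtrsim\rho_0/\theta'$. Every $w\in B(x_0,\rho_0)$ has a nearest point in $Z_\lambda$, and that point lies on the sheet over this disc.

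For $z_1,z_2$ over the disc, the bound on $\partial_\zeta^2\psi$ gives
$$\|T_{z_1}-T_{z_2}\|\le\kappa|z_1-z_2|,\qquad
|(I-T_{z_1})(z_2-z_1)|\le\kappa|z_2-z_1|^2, \tag{11}$$
where $\kappa\lesssim\theta'/\rho_0$. If $z_i$ is nearest to $w_i\in B(x_0,\rho_0)$, then
$$T_{z_1}(w_2-w_1)=T_{z_1}(z_2-z_1)+(T_{z_1}-T_{z_2})(w_2-z_2).$$
Fixing $\theta'$ small enough, and also expanding $|w_2-z_1|^2$ about $z_2$, we get
$$|z_2-z_1|\le2|T_{z_1}(w_2-w_1)|,\qquad
\big||w_2-z_1|^2-\delta(w_2)^2\big|\le2|z_2-z_1|^2. \tag{12}$$
In particular, the nearest point $\pi w$ is unique and Lipschitz in $w$.

**Step 4: The new map.** For $|\eta|<5/\theta$ and $0<s<5/\theta$, put
$$\zeta=\zeta_0+\rho_0\eta,\qquad \rho=\rho_0s,\qquad \tilde z=\frac{z(\lambda,\zeta)-x_0}{\rho_0}.$$
Consider the bounded semialgebraic map
$$\Gamma(b_0,s,\eta)=\big(G_1(\lambda,\zeta,\rho),\ s,\ \eta,\ \tilde z,\ \partial_\eta\tilde z,\ F(z)/\lambda\big).$$
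The change of variables to $(\lambda,\zeta,\rho)$ is a submersion, so (8) applies generically.

Use Lemma B.2 to eliminate first $\eta$ and then $s$. This gives a bounded semialgebraic $G'(b_0)$. Fix a generic $b_0$ and a tangent vector $\tau$ at $b_0$, and set $\varepsilon=|dG'(\tau)|$. For generic $s$ we can choose $\dot s(s)$, and then for generic $\eta$ we can choose $\dot\eta$, so that
$$|d\Gamma(\tau,\dot s,\dot\eta)|\le\varepsilon. \tag{13}$$
The order of elimination ensures that $\dot s$ does not depend on $\eta$. We choose it semialgebraically in $s$.

The last three components of $\Gamma$ have bounded $\eta$-derivatives by Lemma B.1. Since $|\dot\eta|\le\varepsilon$, their derivatives along $\tau$ at fixed $\eta$ satisfy
$$|\partial_\tau\tilde z|+|\partial_\tau\partial_\eta\tilde z|+|\partial_\tau(F(z)/\lambda)|\lesssim\varepsilon. \tag{14}$$
By continuity, this holds for all $\eta$.

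**Step 5: A potential for short arcs.** From here on, $J_\tau$ and $q_\tau$ refer to $b_0$. Define
$$\nu(z)=\rho_0(I-T_z)\partial_\tau\tilde z .$$
By (11) and (14), $|\nu|\lesssim\varepsilon\rho_0$ and $\nu$ has Lipschitz constant $O(\varepsilon)$. Set
$$\Psi(w)=\langle\nu(\pi w),w-\pi w\rangle+\rho_0\int_0^{\delta(w)}\dot s(a/\rho_0)\,da .$$
This function is Lipschitz on $B(x_0,\rho_0)$, vanishes on the sheet, and satisfies $|\Psi|\lesssim\varepsilon\rho_0^2$. We claim that every short arc in this ball satisfies
$$|J_\tau+\Delta\Psi|\lesssim\varepsilon(S+\delta^2). \tag{15}$$

For the tangent vector in (13), we have
$$\dot z=\nabla q_\tau(z)+\nu(z)+v,\qquad
\frac{\dot\rho}{\rho}=\frac{\dot\rho_0}{\rho_0}+\frac{\dot s}{s},$$
where $v$ is tangent to the sheet and $|v|\lesssim\varepsilon\rho_0$. Insert this in (8), bound the contribution of $v$ by (9), and expand the quadratic $q_\tau$ about $z$. The result is
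$$\Big|J_\tau+\langle\nu(z),\Delta w\rangle+\frac{\dot s}{2s}\Delta|w-z|^2\Big|\lesssim\varepsilon(S+\delta^2) \tag{16}$$
for generic $s$ with $s\rho_0\in[\delta/2,2\delta]$. By continuity we may take $z=z_1:=\pi w_1$.

Put $z_2=\pi w_2$. Equations (9) and (12) give
$$\frac{|\dot s|}{s}|z_2-z_1|^2
\lesssim\frac{\varepsilon\rho_0}{\delta}\cdot\delta\cdot\frac{S+\delta^2}{\rho_0}
=\varepsilon(S+\delta^2).$$
So in (16) we may replace $\Delta|w-z_1|^2$ by $\delta(w_2)^2-\delta(w_1)^2$.

Now average over $a=s\rho_0$ between $\delta(w_1)$ and $\delta(w_2)$, with weight proportional to $a\,da$. The third term becomes the increment of the integral in $\Psi$. If the two distances agree, both quantities are zero.

Finally,
$$\Delta\langle\nu(\pi w),w-\pi w\rangle-\langle\nu(z_1),\Delta w\rangle
=\langle\nu(z_2)-\nu(z_1),w_2-z_2\rangle-\langle\nu(z_1),z_2-z_1\rangle .$$
The right side is $O(\varepsilon\delta^2)$ by (11), because $\nu(z_1)$ is normal to the sheet. This proves (15).

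**Step 6: Summing along an arc.** Take any $\lambda$-arc in $B(x_0,\rho_0)$. The times at which it is off the sheet form countably many relatively open intervals.

Cut a compact subinterval $[t_1,t_2]$ of one of them into finitely many short arcs. End each, except the last, when it first reaches distance $\theta\delta/8$ from its starting point. By Lemma C.1, $\delta^2\lesssim S$ for each completed piece. Summing (15) gives
$$|J_\tau+\Delta\Psi|\lesssim\varepsilon\big(S+\delta(w(t_2))^2\big)\qquad\text{on }[t_1,t_2].$$
Let $t_1,t_2$ tend to the endpoints of the interval. The last term vanishes unless the interval contains the final time, in which case it is $O(\varepsilon\rho_0^2)$.

At almost every time on the sheet, $\dot w$ is tangent to it and $\frac d{dt}\Psi(w)=0$. Equation (5) and Lemma B.1 give $|\dot w|\lesssim\lambda|u|/\rho_0$. The vector $v=\partial_\tau z$, taken at fixed $\eta$, is tangent to the stratum containing the sheet. By (14),
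$$v=\nabla q_\tau(w)+O(\varepsilon\rho_0),\qquad
dF(v)=\frac{\dot\lambda}{\lambda}F+O(\varepsilon\lambda).$$
Using (5) again, and then (2),
$$\Big|\frac{\dot\lambda}{\lambda}\langle u,F\rangle+\langle\nabla q_\tau,\dot w\rangle\Big|
\lesssim\varepsilon\lambda|u|\lesssim\varepsilon\langle u,F\rangle .$$

By absolute continuity, we may add the contributions on and off the sheet. Since $|\Delta\Psi|\lesssim\varepsilon\rho_0^2$, we obtain
$$|J_\tau|\lesssim|dG'(\tau)|\,(S+\rho_0^2).$$
Extend $G'$ by zero, multiply it by a constant, and append it to $G$. This proves $\mathcal Q(Z'\cup Y)$ with constant $\theta'$. ∎

### C.2 Proof of Lemma 5.3

We first remove genericity from the center.

**Lemma C.2.** *For each $L$ there is a bounded semialgebraic family $G_z(\lambda,\rho)$ with the following property. For every $z\in\mathbb R^p$ and generic $(\lambda,\rho)$, depending on $z$, every $\lambda$-arc in $B(z,\rho)$ satisfies*
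$$\Big|S+\frac a2\Delta|w-z|^2\Big|\le|\lambda\partial_\lambda G_z+a\rho\,\partial_\rho G_z|\,(S+\rho^2)\qquad\text{for all }a\in\mathbb R. \tag{17}$$

*Proof.* The map $(\lambda,\rho,y)\mapsto(\lambda,z+\rho y,2\rho)$ is a diffeomorphism. We can therefore choose $y(z)$ semialgebraically, with $|y|<1$, so that Lemma 5.2 applies for generic $(\lambda,\rho)$. Put $G_z=4G(\lambda,z+\rho y,2\rho)$ and use $\tau=(\lambda,a\rho y,2a\rho)$. ∎

**Lemma C.3.** *Given $\theta\in(0,1/2]$ and $K_0\ge1$, there are $K_1\ge1$, finitely many positive semialgebraic functions $h_i$ on $\mathbb R^p$, and rationals $q_i$ with the following property.*

*Let $\delta=|w_1-z|>0$ and $\ell=|F(w_1)|>0$. Suppose a descending arc starts at $w_1$, stays in $B(w_1,\theta\delta)$, reaches its boundary, and has $\ell\le|F|\le K_0\ell$. Then, for some $i$,*
$$K_1^{-1}\le\frac{\ell}{h_i(z)\delta^{q_i}}\le K_1. \tag{18}$$

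*Proof.* Take $L=2K_0$. The arc is a $\lambda$-arc for every $\lambda\in[\ell,2\ell]$. Lemma C.1, with $Z=\emptyset$, gives $S\gtrsim\delta^2$. Hence (17), with $a=0$, gives
$$|\lambda\partial_\lambda G_z|\ge\varepsilon_1$$
for generic $(\lambda,\rho)\in[\ell,2\ell]\times[2\delta,4\delta]$, where $\varepsilon_1>0$ is a constant.

For fixed $(z,\rho)$, the set of all $\lambda$ satisfying this inequality has bounded logarithmic measure, by bounded variation. Lemma A.1 gives finitely many functions $f_j$ such that, for each generic $\rho\in[2\delta,4\delta]$, we have $\ell\asymp f_j(z,\rho)$ for some $j$.

Apply Lemma A.2 to the $f_j$. Choose such a $\rho$ at distance $\gtrsim\delta$ from the finitely many centers $c(z)$ that occur. Then $|\rho-c(z)|\asymp\max(\delta,|c(z)|)$. Thus $\ell$ is comparable to $a(z)\delta^q$ or to $a(z)|c(z)|^q$, both of the required form. We set the coefficients equal to one wherever they are undefined or nonpositive. ∎

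For a semialgebraic set $Z\subset\mathbb R^p$, let $\mathcal A(Z)$ be the following statement. There are $\theta\in(0,1/2]$ and $K_0\ge1$ such that $|F(w_2)|\le K_0|F(w_1)|$ for every descending arc contained in a ball $B(x,\rho)$ with $\rho\le\theta\operatorname{dist}(x,Z)$.

The statement $\mathcal A(\mathbb R^p)$ is trivial, and $\mathcal A(\emptyset)$ is Lemma 5.3. As before, it suffices to assume $\mathcal A(Z)$ with $Z=Z'\cup\Sigma$ and to replace the sheet $\Sigma$ by a set $Y$ of lower dimension.

**Step 1: Choosing the constants.** Apply Lemma C.3 with the constants from $\mathcal A(Z)$. Add to its list the exponent $q_0=0$ and the function $h_0$ equal to $|F|$ where $F\ne0$ and to one elsewhere. Let $N$ be the size of the list, and set $\bar q=\max(1,\max_i|q_i|)$. Fix
$$\Lambda>\max\big(K_0,\,2^{1+\bar q}K_1^2\big),\qquad L=\Lambda^{N+1}.$$
Choose $R\ge1$ with $R\ge(K_1L)^{1/|q_i|}$ whenever $q_i\ne0$, and put $\varepsilon=1/(16\bar qR^4)$. From now on, $G_z$ is the family in Lemma C.2 for this new $L$.

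**Step 2: Most levels are good.** For $q_i\ne0$, let $\rho_i=(\lambda/h_i(z))^{1/q_i}$. Call $\lambda$ *good for $z$* if both of the following hold.

1. Whenever $q_i=0$, we have $h_i(z)\notin[\lambda/K_1,K_1L\lambda]$.
2. Whenever $q_i\ne0$, there is $\rho\in[2R\rho_i,4R\rho_i]$ such that $(\lambda,\rho)$ belongs to the generic set of Lemma C.2 and
$$|\lambda\partial_\lambda G_z+q_i^{-1}\rho\,\partial_\rho G_z|\le\varepsilon .$$

The bad levels form a semialgebraic family of bounded logarithmic measure. This is clear for the first condition. For the second, choose $\kappa\in[2R,4R]$ such that the curve $\lambda\mapsto(\lambda,\kappa\rho_i)$ lies in the generic set except at finitely many points. The displayed vector is the derivative of $G_z$ along this curve with respect to $\log\lambda$, so bounded variation applies.

By Lemma A.1, each bad level is comparable to one of finitely many positive semialgebraic functions $g_j(z)$. Define $Y$ by applying Lemma B.1 on $\Sigma$ to all the $h_i$ and $g_j$.

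**Step 3: A large increase crosses a good band.** Consider a descending arc in $B(x,\rho_0)$, where $\rho_0\le\theta'\operatorname{dist}(x,Z'\cup Y)$. Unless $\mathcal A(Z)$ already applies, $\operatorname{dist}(x,\Sigma)<\rho_0/\theta$.

For small $\theta'$, every point of the ball has a nearest point in $Z$, and all these nearest points lie on $\Sigma$. By Lemma B.1, each $h_i$ and $g_j$ varies over them by a factor of at most two. The union of their bad levels therefore has logarithmic measure at most a constant $K_2$.

Suppose the final value of $|F|$ exceeds $Le^{K_2}$ times its initial value. Then the arc crosses a band $[\lambda,L\lambda]$ with $\lambda$ good for all these nearest points. Restrict to a subarc that goes from level $\lambda$ to level $L\lambda$ and stays in the band.

For $j=0,\dots,N$, let $t_j$ be the **last** time on this subarc at which $|F|=\lambda\Lambda^j$. These times increase with $j$. Let $z_j$ be a nearest point of $Z$ to $w(t_j)$, at distance $\delta_j$. The first goodness condition, applied to $h_0$, gives $\delta_j>0$.

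Since $\Lambda>K_0$, the statement $\mathcal A(Z)$ forces the arc to leave $B(w(t_j),\theta\delta_j)$ after $t_j$. Until it does,
$$\lambda\Lambda^j\le|F|\le K_0\lambda\Lambda^j .$$
Lemma C.3 thus assigns to each $j$ an index $i$ satisfying (18), and goodness forces $q_i\ne0$. Two times $t_j<t_{j'}$ receive the same index $i$. At each of them, (18) places the distance to $Z$ in $[\rho_i/R,R\rho_i]$, with $\rho_i$ evaluated at the corresponding nearest point.

**Step 4: The contradiction.** Suppose $q_i>0$. The radius supplied by goodness at $z_j$ satisfies $2\delta_j\le\rho\le4R^2\delta_j$. If the arc reached distance $2\delta_j$ from $z_j$ after $t_j$, then (17), applied up to the first such time with $a=1/q_i$, would give
$$S+\frac{3\delta_j^2}{2|q_i|}\le\varepsilon\big(S+16R^4\delta_j^2\big).$$
This contradicts the choice of $\varepsilon$. Hence $\delta_{j'}\le2\delta_j$.

Suppose instead $q_i<0$. If the arc had been at distance $2\delta_{j'}$ from $z_{j'}$ before $t_{j'}$, apply (17) from the last such time to $t_{j'}$. Both $a=1/q_i$ and $\Delta|w-z_{j'}|^2$ are negative, which gives the same contradiction. Hence $\delta_j\le2\delta_{j'}$.

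In either case, $\delta_{j'}^{q_i}\le2^{\bar q}\delta_j^{q_i}$. Equation (18) now yields
$$\Lambda^{j'-j}\le2^{1+\bar q}K_1^2<\Lambda,$$
which is impossible. Thus $\mathcal A(Z'\cup Y)$ holds. ∎

### C.3 Proof of Theorem 5.1

The first inequality follows from (2) and Lemma 5.3.

For the second, let $E=\max_{[t_1,t_2]}|F|\le C|F(w(t_1))|$. If $E=0$, then $u=0$ and the weights do not move. Otherwise, treat $E$ as an additional fixed parameter and set
$$\tilde F=(F,E),\qquad\tilde u=(u,2|u|).$$
The new component is constant, so the differential inclusion is unchanged. Also,
$$\frac{|\tilde u||\tilde F|}{\sqrt{10}}\le E|u|\le\langle\tilde u,\tilde F\rangle\le3E|u|\le6E^2 .$$
The arc is therefore a $\lambda$-arc for $\tilde F$, with $L=2$, for every $\lambda\in[E,2E]$. Lemma C.1 gives $|\Delta w|^2\lesssim E^2(t_2-t_1)$.

The right side of (1) is locally bounded and upper semicontinuous, with nonempty compact convex values. Solutions can thus be continued as long as they stay bounded, which they do on every finite time interval. ∎

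### C.4 Proof of Corollary 5.4

For the first claim, let $t_2\to\infty$ in Theorem 5.1 and then take the limit inferior in $t_1$.

It remains to bound the limit inferior. We repeat the argument of Brandfonbrener and Bruna, using Euler's identity for Clarke subgradients: $\langle v,w\rangle=h\,g(w)$ for all $v\in\partial g(w)$ if $g$ is locally Lipschitz and homogeneous of degree $h$ (Lyu and Li, 2020).

In case (a),
$$\frac d{dt}\frac{|w|^2}{2h}=\langle V,r-(I-\gamma P)V\rangle_\mu\le(1-\gamma)\|V\|_\mu\big(B_0-\|V\|_\mu\big).$$
Since $|w|^2\ge0$, we must have $\liminf\|V\|_\mu\le B_0$. Together with $\|V^*\|_\mu\le B_0$, this proves (a).

In case (b), fix $v$ and put $e=V-V^*$. Then
$$\begin{aligned}
\frac d{dt}\Big(\frac{|w_1-v|^2}{2}+\frac{|w_2|^2}{2h}\Big)
&=-\langle V-\Phi v,(I-\gamma P)e\rangle_\mu\\
&\le-(1-\gamma)\|e\|_\mu^2+(1+\gamma)\|e\|_\mu\|V^*-\Phi v\|_\mu .
\end{aligned}$$
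Hence $\liminf\|e\|_\mu\le\frac{1+\gamma}{1-\gamma}\|V^*-\Phi v\|_\mu$, which proves (b). ∎

## D Proof of Proposition 5.5

Let $P$ be the average of the identity and the cyclic shift on three states. Take $\mu$ uniform and $r=\mathbf 1$. Identify $\mathbf 1^\perp$, with the norm $\|\cdot\|_\mu$, with $\mathbb C$. On this plane, $I-\gamma P$ is multiplication by
$$\alpha=1-\tfrac\gamma2\big(1+e^{2\pi\mathrm i/3}\big),$$
which has $0<\operatorname{Re}\alpha<1$ and $\operatorname{Im}\alpha\ne0$.

For a $2\pi$-periodic complex function $f$, write $w=\sqrt m(\cos\vartheta,\sin\vartheta)$ and define
$$V(w)=m\big(\mathbf 1+f(\vartheta)\big).$$
The TD flow becomes
$$\dot m=4m\big(1-m\,a(\vartheta)\big),\qquad\dot\vartheta=m\,g(\vartheta),$$
where
$$a=1-\gamma+(\operatorname{Re}\alpha)|f|^2,\qquad g=-\operatorname{Re}\big(\overline{f'}\alpha f\big).$$
If $w(0)\ne0$, then $m$ stays bounded away from zero. If $g$ is also bounded below by a positive constant, then $\vartheta\to\infty$ and
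$$\frac{dm}{d\vartheta}=\frac{4(1-ma)}{g}. \tag{19}$$

We first construct a piecewise smooth $f$. Choose a real $\beta$ with $\operatorname{Re}\alpha+\beta\operatorname{Im}\alpha<0$. Follow the spiral $t\mapsto e^{(1+\mathrm i\beta)t}$ for a whole number of turns, from $1$ to a large real number $H$. Then return along the real axis to $2$. Compress a fixed piecewise regular parametrization of this part into an angular interval of length $\eta<\pi$. On the remaining interval, move from $2$ to $1$ at constant speed. The function $g$ is bounded below by a positive constant on all three pieces.

On the last piece, $a\le5$ and $g\le1$. Thus $dm/d\vartheta\ge2$ whenever $m\le1/10$, and $m\ge1/10$ at the end of that piece for every nonnegative starting value. On the compressed part, $\int a/g\,d\vartheta=O(\eta^2)$ for fixed $H$. For small $\eta$, it follows that $m\ge1/11$ when $f$ next reaches $H$.

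Now replace $f$ by a Fejér mean $f_N$. These means converge uniformly to $f$. Their derivatives are averages of $f'$ against a nonnegative approximate identity, so the corresponding $g_N$ are eventually uniformly positive and converge almost everywhere to $g$. By dominated convergence, solutions of the linear equation (19) converge as well.

Apply this to the solution that starts from zero at the beginning of the last piece, which lies below every nonnegative solution. For large $N$, in each revolution after the first two, $m\ge1/12$ at the angle where $f=H$. At that angle, $\|V\|_\mu\ge H/13$.

Since $f_N$ is a trigonometric polynomial, the resulting model is semialgebraic, two-homogeneous, and $C^1$. Taking $H\ge13MB_0$ completes the proof. ∎
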